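\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{note}[theorem]{Note}
\newtheorem{definition}{Definition}
\newtheorem{example}[definition]{Example}
\newcommand{\SM}{\mathcal{S}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\face}{face}
\DeclareMathOperator{\diag}{diag}

\title{Weakly reversible reaction networks for information projection\\ are large or slow in the worst case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Relaxation to chemical equilibrium minimizes a relative entropy, so it can be used to solve statistical problems. Virinchi, Behera and Gopalkrishnan gave a detailed balanced network with $O(n)$ reactions for information projection on $n$ outcomes, and conjectured that it converges exponentially, uniformly in the initial state. We disprove the conjecture and bound the cost of repairing the scheme. For an explicit problem with a $0/1$ observation matrix, consider any weakly reversible mass-action network whose positive steady states give the projection up to a constant factor, and whose trajectories are uniformly bounded for fixed observations. It may use any auxiliary species, molecularities and rate constants, any nonnegative affine input map, and any nonnegative linear output map. If it has fewer than $2^{n^{1/6-o(1)}}$ species and reactions, then for one fixed set of observations it needs time $\Omega(1/\eps)$ on certain inputs whose smallest coordinate is of order $\eps$. The proof extracts a monotone Boolean circuit from the catalytic cycles of the network and applies a known lower bound for bipartite matching. For a second problem, uniform convergence without auxiliary species needs $\Omega(1.61^n)$ reactions, reversible or not. When auxiliary species and irreversible reactions are both allowed, $3n$ reactions suffice.
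\end{abstract}

\section{Introduction}
Suppose that we have a prior $y$ on $n$ outcomes, and that we learn some linear statistics $\SM x$ of a vector $x$ of outcome counts. The information projection, or E-Projection, is the vector $\hat x$ that agrees with these statistics and is closest to $y$ in relative entropy. It is also the maximum likelihood fit to $x$ in a log-linear model. A detailed balanced reaction network whose conserved quantities are $\SM x$ can be given $\hat x$ as its equilibrium, using one reversible reaction for each vector in a basis of $\ker\SM$~\cite{gop,vbg17,vbg}.

Virinchi, Behera and Gopalkrishnan use this network as the E step of a chemical EM algorithm. They conjecture that it converges exponentially, with a time constant that does not depend on the initial state~\cite[Section~5.1]{vbg}. A small example shows what goes wrong.

\begin{example}\label{ex:die}
A die with faces $1,\dots,5$ is believed to be fair. We are told that it was rolled $12$ times, that the outcomes sum to $30$, and that their squares sum to $102$. One network produced by the scheme, with all rate constants equal to $1$, is
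\[
X_1+3X_3\rightleftharpoons 3X_2+X_4,\qquad X_2+3X_4\rightleftharpoons 3X_3+X_5 .
\]
For $0<\eps\le1$ the initial state $(6,0,0,6,0)+\eps(-1,1,3,-5,2)$ is positive and agrees with the observations. All these states therefore have the same positive E-Projection. The quantity $V=4x_2+x_3+x_5$ satisfies
\[
V(0)=9\eps,\qquad \dot V=9(x_1x_3^3-x_2^3x_4)\le 108V^3 .
\]
So it takes time $\Omega(\eps^{-2})$ for $V$ even to double, and the conjecture fails.
\end{example}

The cause is the boundary steady state $(6,0,0,6,0)$. Henriksson, Am\'endola, Rodriguez and Yu~\cite{hary} observed that a lattice basis can leave such states, and showed that a Markov basis removes them. One might hope for a cheaper repair. We could add a few reactions, split reactions into steps through intermediate species, introduce enzymes, or choose rate constants that violate detailed balance.

Our main result, Theorem~\ref{thm:main}, rules out all such repairs of polynomial size within weakly reversible networks. It assumes that input and output use nonnegative coefficients, that positive steady states overestimate the answer by at most a constant factor, and that trajectories are uniformly bounded for fixed observations. Under these assumptions, a network for a certain explicit matrix $\SM$ either has size $2^{n^{1/6-o(1)}}$ or has a bottleneck like the one above, lasting for time $\Omega(1/\eps)$.

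The proof compares two sets of species. The species that are present at steady state are determined by stoichiometry, that is, by a linear program (Subsection~\ref{sub:steady}). The species that can grow from traces of size $\eps$ in time $o(1/\eps)$ lie in a subset of these, which a small monotone circuit computes (Subsection~\ref{sub:circuit}). In a fast network the two sets must yield the same outputs. But linear programs decide whether a bipartite graph has a perfect matching, and small monotone circuits do not~\cite{cgrss} (Subsection~\ref{sub:main}).

Two further results locate the obstruction. Networks without auxiliary species need exponentially many reactions even if these may be irreversible (Subsection~\ref{sub:place}). When both restrictions are lifted, linear size is enough (Subsection~\ref{sub:irr}). The table shows the number of species and reactions needed for uniform exponential convergence. Its terms are made precise in Definition~\ref{def:device}, and $\varphi=(1+\sqrt5)/2$.

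\begin{center}
\begin{tabular}{lll}
Kind of device & Necessary for some $\SM$ & Sufficient for every $\SM$\\ \hline
No auxiliary species & $\varphi^{n-1}/n$ & $O(2^n)$\\
Weakly reversible and sound & $2^{n^{1/6-o(1)}}$ & $O(2^n)$\\
Sound, with irreversible reactions allowed & & $6n$
\end{tabular}
\end{center}

\section{Preliminaries}
\textbf{Notation:} Write $[n]=\{1,\dots,n\}$. The indicator vector of a set $J$ is $\one_J$, that of a single element $Z$ is $\one_Z$, and $\one$ is the all-ones vector. Logarithms, quotients and inequalities of vectors are taken coordinatewise. We put $z^a=\prod_i z_i^{a_i}$, $|z|=\max_i|z_i|$ and $\supp z=\{i\mid z_i\ne0\}$.

\subsection{Information Geometry}
A \textbf{sensitivity matrix} is an integer matrix $\SM$ with $n$ columns. We always assume that $\one$ is in its row space, so that the total count is observed. For $x\in\RR^n_{\ge0}$ the set
\[
H_x=\{x'\in\RR^n_{\ge0}\mid \SM x'=\SM x\}
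\]
is then a compact polytope. The \textbf{facial set} $\face(x)\subseteq[n]$ is the union of the supports of its points (compare~\cite{fr}). We call $H_x$ \textbf{regular} iff it contains a positive point.

Fix a prior $y\in\RR^n_{>0}$, and let $D(x\|y)=\sum_j \big(x_j\log(x_j/y_j)-x_j+y_j\big)$. The \textbf{E-Projection} $\hat x$ is the minimizer of $D(\cdot\|y)$ on $H_x$. By Birch's theorem~\cite[Theorem~2.5]{hary}, if $H_x$ is regular then $\hat x$ is its unique positive point for which $\log(\hat x/y)$ lies in the row space of $\SM$.

\subsection{Reaction Network Theory}
A \textbf{reaction system} $(S,R,k)$ has a finite set $S$ of species, a finite set $R$ of reactions $a\to b$ between \textbf{complexes} $a,b\in\mathbb{Z}^S_{\ge0}$, and rate constants $k_{a\to b}>0$. Its mass-action equation is
\[
\dot z=f(z):=\sum_{a\to b\in R}k_{a\to b}\,z^a\,(b-a).
\]
The nonnegative orthant and the positive orthant are forward invariant. A \textbf{steady state} is a zero of $f$. Let $H_R$ be the span of the vectors $b-a$. The \textbf{conservation class} of $z$ is $C(z)=(z+H_R)\cap\RR^S_{\ge0}$. We say that a species is \textbf{available} from $z$ iff it is positive at some point of $C(z)$. By convexity, some point of $C(z)$ is positive on all available species at once.

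Regard the reactions as the arcs of a directed graph on the complexes. The system is \textbf{weakly reversible} iff every connected component of this graph is strongly connected. This includes all reversible systems, whatever their rate constants. It also includes all detailed balanced and complex balanced systems. For these last two kinds, each conservation class with a positive point has exactly one positive steady state, and $D(z(t)\|q)$ is nonincreasing for each positive steady state $q$~\cite{hj}.

\subsection{Monotone Circuits}
A \textbf{monotone circuit} is a Boolean circuit built from two-input AND and OR gates and the constants $0,1$. We identify sets with their indicator vectors. Let $\mu(m)$ be the least number of gates in a monotone circuit that decides whether a set of edges of $K_{m,m}$ contains a perfect matching. Razborov~\cite{raz} proved that $\mu$ is superpolynomial. We use the following strengthening.

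\begin{theorem}[Cavalar, G\"o\"os, Riazanov, Sofronova and Sokolov {\cite[Theorem~1]{cgrss}}]\label{thm:match}
$\mu(m)\ge 2^{m^{1/3-o(1)}}$.
\end{theorem}

\section{Main}
\begin{definition}\label{def:device}
Fix $\SM$ and $y$. A \textbf{device} is a reaction system $(S,R,k)$ together with an input map $\iota(x)=z_0+Lx$ from $\RR^n$ to $\RR^S$ and an output matrix $\rho$ from $\RR^S$ to $\RR^n$. The entries of $z_0$, $L$ and $\rho$ are nonnegative. On input $x\in\RR^n_{\ge0}$, the device follows the solution with $z(0)=\iota(x)$, and its output is $\rho z(t)$. Its \textbf{size} is $|S|+|R|$. It works \textbf{in place} iff $S=\{X_1,\dots,X_n\}$ and $\iota,\rho$ are identity maps.

A device is \textbf{sound} iff both of the following hold.
\begin{enumerate}
\item[(S1)] There is a constant $K$ such that, for every positive input $x$, the class $C(\iota(x))$ contains a positive steady state $z$ with $\rho z\le K\hat x$.
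\item[(S2)] For every regular polytope $H$, the trajectories from the positive inputs in $H$ stay in a common bounded set.
\end{enumerate}
A device is \textbf{fast} iff for every regular polytope $H$ there are $C,T>0$ such that $|\rho z(t)-\hat x|\le Ce^{-t/T}$ for all inputs $x\in H$ and all $t\ge0$.
\end{definition}

\begin{note}
A detailed balanced or complex balanced device satisfies (S2), because $\iota(H)$ is compact and $D(\cdot\|q)$ has bounded sublevel sets. So it is sound whenever its positive equilibria give the right answer, or the right answer up to a constant factor. The constant $K$ may depend on $n$ in any way. Being fast is weaker than the property conjectured in~\cite{vbg}, since we allow a prefactor and let both constants depend on $H$.
\end{note}

\subsection{Steady states contain every available species}\label{sub:steady}
The two lemmas here extend a familiar property of detailed balanced equilibria to weakly reversible systems. The first uses the tier argument of Anderson~\cite{and}, and we claim no novelty for it.

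\begin{lemma}\label{lem:tier}
In a weakly reversible system, the orthogonal projection of $\log z$ to $H_R$ is bounded as $z$ ranges over all positive steady states.
\end{lemma}
\begin{proof}
Suppose not. Then there are positive steady states $z_1,z_2,\dots$ such that $|(b-a)\cdot\log z_i|\to\infty$ for some reaction. After passing to a subsequence, this quantity is bounded for the reactions in a set $R_0\ne R$ and tends to infinity for all others.

Let $u_i$ be the orthogonal projection of $\log z_i$ to the span of the reaction vectors of $R_0$, and let $v_i=\log z_i-u_i$. The $u_i$ are bounded. We have $v_i\cdot(b-a)=0$ on $R_0$, while $g_i:=\min_{R\setminus R_0}|v_i\cdot(b-a)|$ tends to infinity. Since $z_i$ is a steady state,
\begin{equation}\label{eq:tier}
0=v_i\cdot f(z_i)=\sum_{a\to b\in R}\big(k_{a\to b}e^{u_i\cdot a}\big)\,e^{v_i\cdot a}\;v_i\cdot(b-a).
\end{equation}
The factors $k_{a\to b}e^{u_i\cdot a}$ lie in $[\delta,1/\delta]$ for some $\delta>0$ independent of $i$.

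A component whose reactions all lie in $R_0$ contributes zero to~\eqref{eq:tier}. Take any other component, and let $M_i$ be the maximum of $v_i\cdot a$ over its complexes. For large $i$, not all of its complexes attain this maximum. By strong connectivity, some reaction leads from a complex that does to one that does not. That reaction is outside $R_0$, so its term is at most $-\delta g_ie^{M_i}$. Every other term of the component is at most $e^{M_i}/\delta$, by the inequality $s\le e^s$. Hence the component contributes a negative amount for large $i$. At least one such component exists, which contradicts~\eqref{eq:tier}.
\end{proof}

\begin{lemma}\label{lem:support}
Let $z_i$ be positive steady states of a weakly reversible system. Suppose that $\zeta_i\in C(z_i)$ and $\zeta_i\to\zeta$. If $\zeta_Y>0$, then $(z_i)_Y$ does not tend to zero.
\end{lemma}
\begin{proof}
Let $u_i$ be the projection of $\log z_i$ to $H_R$. Since $z_i-\zeta_i\in H_R$,
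\begin{equation}\label{eq:orth}
(z_i-\zeta_i)\cdot(\log z_i-u_i)=0.
\end{equation}
By Lemma~\ref{lem:tier} there is a $B$ with $|u_i|,|\zeta_i|\le B$ for all $i$. Each species contributes to~\eqref{eq:orth} a term $(s-\sigma)(\log s-u)$ with $s>0$, $0\le\sigma\le B$ and $|u|\le B$. This term is nonnegative if $s\ge e^B$, and is at least $-1-Be^B-2B^2$ otherwise. If $(z_i)_Y\to0$, then the term of $Y$ tends to $+\infty$, which contradicts~\eqref{eq:orth}.
\end{proof}

\subsection{Monotone circuits bound the species that appear quickly}\label{sub:circuit}
Think of a set $W\subseteq S$ of species as abundant, and of the others as present in traces. Reactions among abundant species make new species abundant. This is not the only quick route, since an autocatalytic trace can become abundant in time $O(\log(1/\eps))$. The following operator accounts for both routes.

\begin{definition}
For $W\subseteq S$ and $Z\in S$, say that $(W,Z)$ \textbf{enables} $a\to b$ iff $a\le\one_Z$ in all coordinates outside $W$. Let $\mathcal G_W$ be the directed graph on $S$ with an arc from $Z$ to $Z'$ iff $(W,Z)$ enables a reaction with $b_{Z'}\ge1$. The set $\Phi(W)$ consists of $W$ and of every species $Y$ for which one of the following holds.
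\begin{enumerate}
\item[(i)] Some reaction $a\to b$ has $\supp a\subseteq W$ and $b_Y\ge1$.
\item[(ii)] There are species $Z,Z'$ such that $(W,Z)$ enables a reaction with $b\ge\one_Y+\one_{Z'}$, and $\mathcal G_W$ has a path, possibly of length zero, from $Z'$ to $Z$.
\end{enumerate}
The species $Y,Z,Z'$ need not be distinct. The \textbf{catalytic closure} of $W$ is $W^*=\Phi^{|S|}(W)$. It satisfies $\Phi(W^*)=W^*$.
\end{definition}

In rule (ii), a single molecule of $Z$ releases a molecule of $Y$ and is then regenerated. The next lemma holds for every reaction system.

\begin{lemma}\label{lem:closure}
Let $N=|S|+|R|$, and let $B\ge2$ bound the number of molecules in every complex.
\begin{enumerate}
\item A monotone circuit with $O(N^4)$ gates computes $W\mapsto W^*$.
\item Every species in $(\supp z)^*$ is available from $z$.
\item If $\Phi(W)=W$, then there is a $w\in\RR^S$ with $w_Z=0$ on $W$ and $1\le w_Z\le B^N$ outside $W$, such that $w\cdot b\le w\cdot a$ for every reaction $a\to b$ with at most one reactant molecule outside $W$.
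\end{enumerate}
\end{lemma}
\begin{proof}
(1) The statement that $(W,Z)$ enables $a\to b$ is the AND of the bits ``$Y\in W$'' over all $Y$ with $a_Y>(\one_Z)_Y$. Each arc of $\mathcal G_W$ is an OR of such statements. Warshall's transitive closure algorithm, which uses only AND and OR, gives the path relation. Next, for each reaction and each $Z'$, take the OR over $Z$ of ``$(W,Z)$ enables the reaction and there is a path from $Z'$ to $Z$''. Rule (ii) for $Y$ is an OR of at most $N^2$ of these bits, and rule (i) is an OR of ANDs. Each stage uses $O(N^3)$ gates in total, and we apply $\Phi$ at most $N$ times.

(2) Let $U$ be the set of species available from $z$, and choose $\zeta\in C(z)$ with support $U$. It suffices to show that $W\subseteq U$ implies $\Phi(W)\subseteq U$. Let $Y\in\Phi(W)\setminus W$. We find $h\in H_R$ with $h\ge\one_Y$ outside $W$. Then for small $\delta>0$ the point $\zeta+\delta h$ lies in $C(z)$ and is positive at $Y$.

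Under rule (i), take $h=b-a$. Under rule (ii), let the path be $Z'=Z_1,\dots,Z_p=Z$, and let $a_i\to b_i$ be a reaction that gives the arc from $Z_i$ to $Z_{i+1}$. Outside $W$ we have
\[
h:=(b-a)+\sum_{i=1}^{p-1}(b_i-a_i)\ \ge\ \one_Y+\one_{Z_1}-\one_{Z_p}+\sum_{i=1}^{p-1}(\one_{Z_{i+1}}-\one_{Z_i})=\one_Y .
\]

(3) Let $\nu(Z)$ be the number of species reachable from $Z$ in $\mathcal G_W$, counting $Z$ itself. Put $w_Z=B^{\nu(Z)}$ for $Z\notin W$. If $\supp a\subseteq W$, then rule (i) gives $\supp b\subseteq W$, so $w\cdot a=w\cdot b=0$.

Now suppose that $a$ has exactly one molecule outside $W$, of species $Z$. Then $w\cdot a=w_Z$, and $\mathcal G_W$ has an arc from $Z$ to every product. If some product $Z'\notin W$ has a path back to $Z$, then $\nu(Z')=\nu(Z)$, and rule (ii) gives $\supp(b-\one_{Z'})\subseteq W$. Hence $w\cdot b=w_{Z'}=w_Z$. Otherwise every product $Z'\notin W$ has $\nu(Z')\le\nu(Z)-1$, and $w\cdot b\le B\cdot B^{\nu(Z)-1}=w_Z$.
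\end{proof}

We can now turn a device into a circuit. This step works for every sensitivity matrix.

\begin{theorem}\label{thm:circuit}
Fix a weakly reversible device of size $N$ that satisfies (S1). There is a map $\Gamma$ from subsets of $[n]$ to subsets of $[n]$, computed by a monotone circuit with $O(N^4+nN)$ gates, such that the following hold for every $x\in\RR^n_{\ge0}$.
\begin{enumerate}
\item $\Gamma(\supp x)\subseteq\face(x)$.
\item For every $M$ there are $c,C>0$ with this property. If $x'$ is an input with $|x'-x|\le\eps$ whose trajectory stays in $[0,M]^S$, then
\[
(\rho z(t))_j\le C\eps\qquad\text{for all }j\notin\Gamma(\supp x)\text{ and }0\le t\le c/\eps .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
By nonnegativity, $\supp\iota(x)$ is the union of $\supp z_0$ and the supports of the columns of $L$ indexed by $\supp x$. Put
\[
W=(\supp\iota(x))^*,\qquad \Gamma(\supp x)=\{j\mid \rho_{jY}>0\text{ for some }Y\in W\}.
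\]
Lemma~\ref{lem:closure}.1 and $O(nN)$ further OR gates give the circuit.

(1) Let $j\notin\face(x)$, and put $x_i=x+\one/i$ for $i=1,2,\dots$. The E-Projections $\hat x_i$ are bounded and all their limit points lie in $H_x$. Hence $(\hat x_i)_j\to0$. By (S1) there are positive steady states $z_i\in C(\iota(x_i))$ with $(\rho z_i)_j\to0$.

Let $Y$ be a species with $\rho_{jY}>0$, so that $(z_i)_Y\to0$. Suppose that some $\zeta\in C(\iota(x))$ had $\zeta_Y>0$. The points $\zeta_i=\zeta+L\one/i$ lie in $C(z_i)$ and tend to $\zeta$, contradicting Lemma~\ref{lem:support}. So $Y$ is not available from $\iota(x)$, and $Y\notin W$ by Lemma~\ref{lem:closure}.2. Therefore $j\notin\Gamma(\supp x)$.

(2) Enlarge $M$ so that it is at least $1$ and also bounds the rate constants and the entries of $L$ and $\rho$. Take $w$ from Lemma~\ref{lem:closure}.3, and let $V(t)=w\cdot z(t)$. Since $w\cdot\iota(x)=0$,
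\[
V(0)=w\cdot L(x'-x)\le C_0\eps,\qquad C_0=nNMB^N .
\]
The total concentration outside $W$ is at most $V$. A reaction that increases $V$ has at least two reactant molecules outside $W$, so its monomial satisfies $z^a\le M^BV^2$. Hence
\[
\dot V\le C_1V^2,\qquad C_1=NM^{B+1}B^{N+1}.
\]
By comparison, $V(t)\le C_0\eps/(1-C_0C_1\eps t)\le 2C_0\eps$ for $t\le 1/(2C_0C_1\eps)$. For $j\notin\Gamma(\supp x)$, row $j$ of $\rho$ vanishes on $W$, so $(\rho z)_j\le MV$. Take $C=2MC_0$ and $c=1/(2C_0C_1)$.
\end{proof}

\subsection{Small sound weakly reversible devices can be forced to be slow}\label{sub:main}
\textbf{The Matching Problem:} Fix $m\ge2$. There are $n=4m^2+2$ outcomes. Two are called $P$ and $Q$, and each edge $e$ of $K_{m,m}$ has four, called $E_e,E'_e,G_e,G'_e$. We write $x(P)$ for the count of $P$, and so on. The $0/1$ matrix $\SM_m$ reports the following sums:
\begin{align}
&x(G_e)+x(G'_e)&&\text{for each edge }e,\label{row1}\\
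&x(E_e)+x(E'_e)+x(G_e)&&\text{for each edge }e,\label{row2}\\
&x(P)+\textstyle\sum_{e\ni v}x(E'_e)&&\text{for each vertex }v,\label{row3}\\
&x(P)+x(Q)+\textstyle\sum_e x(G'_e).\label{row4}
\end{align}
The rows~\eqref{row2} and~\eqref{row4} add up to $\one$. For a set $J$ of edges, let $x_J$ be the indicator vector of the set consisting of $P$, all the $G_e$, and the $E_e$ with $e\in J$.

\begin{lemma}\label{lem:gadget}
If $J$ contains a perfect matching, then $H_{x_J}$ is regular. Otherwise $Q\notin\face(x_J)$.
\end{lemma}
\begin{proof}
For each perfect matching $\pi$ of $K_{m,m}$ and each edge $e$, the moves
\[
P+\sum_{e'\in\pi}E_{e'}\ \to\ Q+\sum_{e'\in\pi}E'_{e'},\qquad\qquad Q+G_e\ \to\ E_e+G'_e
\]
preserve~\eqref{row1}--\eqref{row4}. Suppose that $\pi\subseteq J$. Starting at $x_J$, apply a small multiple of the move for $\pi$. This makes $Q$ positive. Smaller multiples of the moves for all edges then make every $E_e$ and $G'_e$ positive. Still smaller multiples of the moves for all perfect matchings make every $E'_e$ positive. The result is a positive point of $H_{x_J}$.

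Suppose instead that $J$ has no perfect matching. By K\"onig's theorem, some set of at most $m-1$ vertices meets every edge of $J$. Let $x\in H_{x_J}$ and $\lambda=1-x(P)$. By~\eqref{row3}, the numbers $x(E'_e)$ sum to $\lambda$ at every vertex. For $e\notin J$, the rows~\eqref{row1} and~\eqref{row2} both have value $1$, so $x(E'_e)\le x(G'_e)$. Therefore
\[
m\lambda=\sum_{e\in J}x(E'_e)+\sum_{e\notin J}x(E'_e)\le(m-1)\lambda+\sum_e x(G'_e).
\]
Now~\eqref{row4} gives $x(Q)=\lambda-\sum_e x(G'_e)\le0$.
\end{proof}

\begin{theorem}\label{thm:main}
There is a function $\beta(n)=2^{n^{1/6-o(1)}}$ with the following property. Let $n=4m^2+2$, fix any prior $y$, and consider any sound weakly reversible device for $\SM_m$ of size less than $\beta(n)$. Then there are a vector $x\in\{0,1\}^n$ with $H_x$ regular and constants $c,C>0$ such that, for all $0<\eps\le1$, the output on the positive input $(1-\eps)x+\eps\hat x$ satisfies
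\[
(\rho z(t))_Q\le C\eps\qquad\text{for }0\le t\le c/\eps .
\]
All these inputs have the same E-Projection $\hat x$, and $\hat x(Q)>0$. In particular, the device is not fast.
\end{theorem}
\begin{proof}
Let $N$ be the size, and take $\Gamma$ from Theorem~\ref{thm:circuit}. The test ``$Q\in\Gamma(\supp x_J)$'' is a monotone circuit in $J$ with at most $\gamma(N^4+nN)$ gates, where $\gamma$ is an absolute constant. If $N<(\mu(m)/2\gamma n)^{1/4}$, this is fewer than $\mu(m)$ gates. By Theorem~\ref{thm:match}, we can choose $\beta(n)=2^{n^{1/6-o(1)}}$ so that $N<\beta(n)$ ensures this inequality.

The circuit therefore fails to decide perfect matching. By Lemma~\ref{lem:gadget} and Theorem~\ref{thm:circuit}.1, it rejects every $J$ without a perfect matching. So it also rejects some $J$ that has one. Put $x=x_J$. The polytope $H_x$ is regular by Lemma~\ref{lem:gadget}. The inputs $(1-\eps)x+\eps\hat x$ are positive points of $H_x$ within distance $n\eps$ of $x$. By (S2), their trajectories have a common bound $M$. Theorem~\ref{thm:circuit}.2, applied with $n\eps$ in place of $\eps$, gives the estimate.
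\end{proof}

\begin{note}
The bound takes effect for $\eps$ that are only exponentially small. With $B$ and $M$ as in the proof of Theorem~\ref{thm:circuit}, both $\log C$ and $\log(1/c)$ are $O(N\log B+B\log M+\log n)$. Take $y=\one$. One full matching move gives a $0/1$ point $x'\in H_x$ with $x'(Q)=1$. By Birch's theorem, $x'\cdot\log\hat x=\hat x\cdot\log\hat x\ge-n$. Since $|\hat x|\le n$, it follows that $\log\hat x(Q)\ge-n-n\log n$. So if $N$, $B$ and $\log M$ are polynomial in $n$, the device needs exponential time to reach $\hat x(Q)/2$ for some $\eps=2^{-\operatorname{poly}(n)}$.
\end{note}

\begin{note}
Deleting the outcomes $G_e,G'_e$ leaves the sufficient statistics of a logistic regression with $m^2+1$ groups. Here $E'_e$ and $P$ count successes, while $E_e$ and $Q$ count failures. By the same proof, $Q\in\face(x_J)$ iff $J$ contains a perfect matching. The extra outcomes serve only to place all the slow inputs in one regular polytope.
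\end{note}

\subsection{Working in place can require exponentially many reactions}\label{sub:place}
Suppose that a device works in place and converges to $\hat x$ from every positive input $x$. The points of a trajectory are themselves inputs with the same limit, so they have the same observations. Hence $\SM f=0$ identically. This identity is all that the next lower bound assumes.

\medskip
\textbf{The Moment Problem:} Fix $1\le r\le n/2$. Let $\SM$ have the entries $j^i$, with rows $0\le i\le 2r-2$ and columns $j\in[n]$. Example~\ref{ex:die} is the case $n=5$, $r=2$.

\begin{theorem}\label{thm:place}
Consider a device for the moment problem that works in place and satisfies $\SM f=0$. Let $\ell\ge0$ be an integer with
\begin{equation}\label{eq:count}
|R|\sum_{i=0}^{2\ell}\binom ni<\binom{n-r}{r}.
\end{equation}
\begin{enumerate}
\item There is a set $J$ of $r$ outcomes such that $x=\one_J$ is a steady state and $H_x$ is regular. In particular, the device is not fast.
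\item If $\ell\ge1$, then $J$ can be chosen so that, on input $(1-\eps)x+\eps\hat x$, the total concentration outside $J$ stays $O(\eps)$ for time $\Omega(\eps^{-\ell})$.
\end{enumerate}
For each $n\ge2$ there is a choice of $r$ for which a fast device working in place needs at least $\varphi^{n-1}/n$ reactions. For that $r$ and large $n$, condition~\eqref{eq:count} holds with $\ell=\lfloor n/200\rfloor$ whenever $|R|\le1.5^n$.
\end{theorem}
\begin{proof}
A nonzero $v\in\ker\SM$ has at least $2r-1$ sign changes. Otherwise some polynomial $p$ of degree at most $2r-2$ would have the sign of $v_j$ at each $j\in\supp v$, giving $\sum_jp(j)v_j>0$. In particular, $v$ has at least $r$ negative entries.

Let $\mathcal J$ be the family of $r$-element subsets of $[n-1]$ with no two consecutive elements. It has $\binom{n-r}r$ members. For $J\in\mathcal J$, the $2r$ columns indexed by $J\cup(J+1)$ satisfy a nonzero linear relation $h$. Its signs alternate, so we may take $h$ negative on $J$ and positive on $J+1$. For small $\delta>0$, the point $\one_J+\delta h$ is positive on these $2r$ coordinates. The corresponding Vandermonde columns span $\RR^{2r-1}$, so small positive values in all other coordinates can be compensated. Thus $H_{\one_J}$ is regular.

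Collect terms to write $f(x)=\sum_a x^av_a$, with distinct complexes $a$ and nonzero vectors $v_a$. There are at most $|R|$ terms. Distinct monomials are linearly independent, so $v_a\in\ker\SM$. A coordinate of $v_a$ can be negative only on $\supp a$. Hence we may choose an $r$-element set $I_a\subseteq\supp a$.

If $|I_a\setminus J|\le\ell$, then $I_a$ and $J$ differ in at most $2\ell$ elements. By~\eqref{eq:count}, some $J\in\mathcal J$ has $|I_a\setminus J|\ge\ell+1$ for every $a$. Every monomial of $f$ then vanishes at $\one_J$, which proves (1). Total mass is conserved, so $V=\sum_{j\notin J}x_j$ satisfies $\dot V\le CV^{\ell+1}$ on $H_{\one_J}$ for some $C$. Since $V(0)=O(\eps)$, integration gives (2).

The sum $\sum_{0\le r\le n/2}\binom{n-r}{r}$ is the Fibonacci number $F_{n+1}\ge\varphi^{n-1}$. It has at most $n$ terms, and the term with $r=0$ is no larger than that with $r=1$. So some $r\ge1$ has $\binom{n-r}r\ge\varphi^{n-1}/n$. Finally, $\sum_{i\le n/100}\binom ni\le(100e)^{n/100}<1.06^n$, and $1.5\cdot1.06<\varphi$.
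\end{proof}

\begin{example}[contd.\ from Example~\ref{ex:die}]
For the five-sided die, $\mathcal J$ consists of $\{1,3\}$, $\{1,4\}$ and $\{2,4\}$. By the symmetry $j\mapsto6-j$, the pairs $\{3,5\}$ and $\{2,5\}$ also give regular polytopes. A fast network needs a reactant complex supported on exactly each of these five pairs. A basis of $\ker\SM$ supplies only four reactant complexes. So the conjecture fails here for every choice of basis.
\end{example}

For the upper bounds we use a standard fact. Suppose that all solutions from a compact set converge to a steady state whose linearization has only eigenvalues of negative real part. Then they converge at a uniform exponential rate. Indeed, the time needed to enter a small forward invariant neighborhood of the steady state is locally bounded, and hence bounded on the compact set.

\begin{theorem}\label{thm:upper}
For every $\SM$ and $y$ there is a sound and fast detailed balanced device of size $O(2^n)$ that works in place.
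\end{theorem}
\begin{proof}
Start with an integer basis of $\ker\SM$. For each $J\subsetneq[n]$ such that some kernel vector is positive outside $J$, add one integer kernel vector with this property. Call the resulting set $\mathcal B$, keeping only one of any pair $\pm b$. Write $b^+,b^-$ for the positive and negative parts of $b$. Use the reactions $b^-\rightleftharpoons b^+$ for $b\in\mathcal B$, with rate constants chosen so that
\[
f(x)=\sum_{b\in\mathcal B}\big((x/y)^{b^-}-(x/y)^{b^+}\big)\,b .
\]
The conservation classes are the polytopes $H_x$, and in a regular one $\hat x$ is a point of detailed balance. So the device is sound.

Let $H$ be regular, and let $x\in H$ have support $J\ne[n]$. The kernel vector $\hat x-x$ is positive outside $J$. Hence some reaction has all its reactants in $J$ and produces every species outside $J$, so $f_j(x)>0$ for all $j\notin J$. The time-one map therefore sends $H$ to a compact, forward invariant set of positive points. On that set $\frac{d}{dt}D(x\|y)=f(x)\cdot\log(x/y)$ is negative except at $\hat x$. Thus every solution in $H$ converges to $\hat x$.

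The Jacobian at $\hat x$ is $-\sum_b(\hat x/y)^{b^+}bb^{\top}\diag(1/\hat x)$. It is negative definite on $\ker\SM$ for the inner product $\sum_ju_jv_j/\hat x_j$. So the device is fast.
\end{proof}

\subsection{Irreversible reactions give fast devices of linear size}\label{sub:irr}
The next construction adds an output stage to the M-Projection network of~\cite{vbg}.

\medskip
\textbf{Irreversible Reaction Network Scheme:} Choose a nonnegative integer matrix $A=(a_{ij})_{d\times n}$ whose rows form a basis of the row space of $\SM$. To obtain one, take an integer basis containing $\one$, and add multiples of $\one$ to its other members. The species are $X_j$ and $O_j$ for $j\in[n]$, and $\theta_i$ for $i\in[d]$. For each $j$ the reactions are
\[
X_j\xrightarrow{1}X_j+\sum_ia_{ij}\theta_i,\qquad \sum_ia_{ij}\theta_i\xrightarrow{y_j}O_j,\qquad O_j\xrightarrow{1}0 .
\]
The input is the concentration vector of the $X$ species. The $\theta$ species start at $1$. The $O$ species start at $0$, and their concentration vector $o$ is the output.

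\begin{theorem}\label{thm:irr}
For every $\SM$ and $y$, this device is sound and fast. It has $3n$ reactions and at most $3n$ species.
\end{theorem}
\begin{proof}
Let $H_x$ be regular, and put $y_A(\theta)_j=y_j\prod_i\theta_i^{a_{ij}}$. The $X$ concentrations are constant and $Ax=A\hat x$. So
\[
\dot\theta=A(\hat x-y_A(\theta)),\qquad \dot o=y_A(\theta)-o .
\]
In particular, $(\theta(t),o(t))$ is the same for all inputs in $H_x$.

By Birch's theorem, $\hat x=y_A(\hat\theta)$ for a unique positive $\hat\theta$. Since $A$ has full row rank and $\hat x$ is positive, $F(\theta)=D(\hat x\|y_A(\theta))$ is a strictly convex function of $\log\theta$ with compact sublevel sets. Differentiation gives $\dot\theta_i=-\theta_i\,\partial F/\partial\theta_i$, so $\dot F=-\sum_i\dot\theta_i^2/\theta_i$. Hence $\theta(t)\to\hat\theta$.

The Jacobian of the $\theta$ equation at $\hat\theta$ is $-A\diag(\hat x)A^{\top}\diag(1/\hat\theta)$, which is similar to a negative definite symmetric matrix. So $\theta(t)\to\hat\theta$ exponentially, and then $o(t)\to\hat x$ exponentially. This shows that the device is fast and satisfies (S2). For positive $x$, the limit $(x,\hat\theta,\hat x)$ is a positive steady state in the class of the input, which gives (S1) with $K=1$.
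\end{proof}

\section{Related work}
Detailed balanced networks for this problem were introduced in~\cite{gop,vbg17}. Lemmas~8 and~9 of~\cite{vbg} would imply that any lattice basis gives a network without critical siphons. Example~\ref{ex:die} contradicts this, but the correction is due to Henriksson et al.~\cite{hary}, who found the same error in~\cite{gop}. They prove global stability for Markov bases and explore how the choice of reactions affects the rate. Desvillettes, Fellner and Tang~\cite{dft} prove exponential convergence in the absence of boundary equilibria. Theorem~\ref{thm:upper} is a variant of these results, included for comparison. Recent preprints give proofs of global convergence for detailed balanced systems~\cite{lv} and of boundedness and persistence for weakly reversible systems~\cite{oai}. Those statements concern eventual behavior, and we do not use them.

The relation between siphons and faces of cones is developed by Shiu and Sturmfels~\cite{ss}. Katsabekis, Morales and Thoma~\cite{kmt} count minimal non-faces to bound the number of binomials that cut out a toric variety. Part~1 of Theorem~\ref{thm:place} is their idea applied to cyclic polytopes, and part~2 turns it into a tradeoff between size and time. Such counting is tied to the original coordinates. We know of no earlier superpolynomial lower bound for this task that allows auxiliary species.

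Rule (ii) of the catalytic closure is related to the self-replicable siphons of Deshpande and Gopalkrishnan~\cite{dg}. Restricting it to one trace molecule at a time is what makes it computable by a small monotone circuit. The gap between linear programs and monotone circuits, with matching as an example, was studied by de Oliveira Oliveira and Pudl\'ak~\cite{op}. We prove no new circuit lower bound. Our contribution is Theorem~\ref{thm:circuit}, which carries such bounds over to mass-action kinetics.

Lower bounds on speed are also known for discrete stochastic networks~\cite{ccds} and for population protocols~\cite{aaegr}. There too the bottleneck is a collision between two rare molecules. Those results measure time against the number of molecules, for tasks such as leader election and majority. Here the kinetics is deterministic, and the size bound grows with the dimension of the statistical problem.

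\section{Discussion}
\subsection{The conjecture for M-Projection}
The conjecture in~\cite{vbg} is also made for M-Projection networks. There it asks that the time to reach a given accuracy be logarithmic in the initial distance. For Euclidean distance this fails as well. The network $0\rightleftharpoons\theta_1$, $0\rightleftharpoons\theta_1+\theta_2$ with unit rate constants has the unique steady state $(1,1)$, and
\[
\frac{d}{dt}(\theta_2-\theta_1)=\theta_1-1\ge-1 .
\]
From $(1,1+s)$ it needs time at least $s-2$ to come within distance $1$ of the steady state. This failure is milder than that of Example~\ref{ex:die}, since it needs unbounded initial states.

\subsection{Limits of the lower bound}
Theorem~\ref{thm:main} concerns exact answers and answers with bounded relative error. The proof needs the steady state output to tend to zero when the true answer does. It says nothing about devices that are allowed a fixed additive error. It also does not cover outputs represented as differences of concentrations, because subtraction destroys monotonicity.

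Two quantitative gaps remain. The first is between the sizes $2^{n^{1/6-o(1)}}$ and $O(2^n)$. Our proof gives the threshold $(\mu(m)/2\gamma n)^{1/4}$, so any stronger bound for matching improves it directly. The second concerns time. With auxiliary species we obtain $\Omega(1/\eps)$, while without them we obtain $\Omega(\eps^{-\lfloor n/200\rfloor})$. We do not know whether sound weakly reversible devices of polynomial size can always converge in time $O(\eps^{-p})$ for an absolute constant $p$.

\begin{thebibliography}{99}
\bibitem{aaegr} D. Alistarh, J. Aspnes, D. Eisenstat, R. Gelashvili and R. L. Rivest. Time-space trade-offs in population protocols. In \emph{Proc. SODA}, 2017.
\bibitem{and} D. F. Anderson. A proof of the global attractor conjecture in the single linkage class case. \emph{SIAM J. Appl. Math.} 71, 2011.
\bibitem{cgrss} B. Cavalar, M. G\"o\"os, A. Riazanov, A. Sofronova and D. Sokolov. Monotone circuit complexity of matching. arXiv:2507.16105, 2025.
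\bibitem{ccds} H.-L. Chen, R. Cummings, D. Doty and D. Soloveichik. Speed faults in computation by chemical reaction networks. \emph{Distributed Computing} 30, 2017.
\bibitem{dg} A. Deshpande and M. Gopalkrishnan. Autocatalysis in reaction networks. \emph{Bull. Math. Biol.} 76, 2014.
\bibitem{dft} L. Desvillettes, K. Fellner and B. Q. Tang. Trend to equilibrium for reaction-diffusion systems arising from complex balanced chemical reaction networks. \emph{SIAM J. Math. Anal.} 49, 2017.
\bibitem{fr} S. E. Fienberg and A. Rinaldo. Maximum likelihood estimation in log-linear models. \emph{Ann. Statist.} 40, 2012.
\bibitem{gop} M. Gopalkrishnan. A scheme for molecular computation of maximum likelihood estimators for log-linear models. In \emph{Proc. DNA 22}, 2016.
\bibitem{hary} O. Henriksson, C. Am\'endola, J. I. Rodriguez and P. Y. Yu. Maximum likelihood estimation of log-affine models using detailed-balanced reaction networks. arXiv:2411.07986, 2024.
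\bibitem{hj} F. Horn and R. Jackson. General mass action kinetics. \emph{Arch. Rational Mech. Anal.} 47, 1972.
\bibitem{kmt} A. Katsabekis, M. Morales and A. Thoma. Stanley--Reisner rings and the radicals of lattice ideals. \emph{J. Pure Appl. Algebra} 204, 2006.
\bibitem{lv} H. Lv, C. Ni, M. Wang and S. He. Global convergence of detailed balanced mass action systems. arXiv:2610.30808, 2026.
\bibitem{op} M. de Oliveira Oliveira and P. Pudl\'ak. Representations of monotone Boolean functions by linear programs. \emph{ACM Trans. Comput. Theory} 11, 2019.
\bibitem{oai} OpenAI. Boundedness and persistence of weakly reversible mass-action systems. Preprint, \url{github.com/openai/math}, 2026.
\bibitem{raz} A. A. Razborov. Lower bounds of monotone complexity of the logical permanent function. \emph{Mat. Zametki} 37, 1985.
\bibitem{ss} A. Shiu and B. Sturmfels. Siphons in chemical reaction networks. \emph{Bull. Math. Biol.} 72, 2010.
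\bibitem{vbg17} M. V. Virinchi, A. Behera and M. Gopalkrishnan. A stochastic molecular scheme for an artificial cell to infer its environment from partial observations. In \emph{Proc. DNA 23}, 2017.
\bibitem{vbg} M. V. Virinchi, A. Behera and M. Gopalkrishnan. A reaction network scheme which implements the EM algorithm. arXiv:1804.09062, 2018.
\end{thebibliography}
\end{document}
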